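\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\A}[1]{\mathtt{#1}}
\newcommand{\Start}{\mathtt{Start}}
\newcommand{\Ready}{\mathtt{Ready}}
\newcommand{\Heaven}{\mathtt{Heaven}}
\newcommand{\Hell}{\mathtt{Hell}}
\newcommand{\Pool}{\mathtt{Pool}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}

\title{Saving Two Members of a Random Population is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
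In the population control problem of Bertrand et al.~\cite{BDGGG}, a controller sends the same actions to $n$ copies of a finite system and wants all of them to reach a target state. For copies of a Markov decision process and success with probability one, Mascle, Shirmohammadi and Totzke~\cite{MST} proved it \EXPTIME-hard to decide if this is possible for every $n$. The problem was later shown to be decidable~\cite{CFO} and \EXPTIME-complete~\cite{GMT}.

We ask how many copies can be \emph{saved}, that is, brought to an absorbing target with probability one, if the others may be sacrificed. Whether one copy can be saved is decidable in polynomial time, and saving all but $o(n)$ is equivalent to saving all. We show that it is undecidable whether, for some $n$, \emph{two} copies can be saved.\footnote{Randomness is essential here. In the adversarial games of \cite{BDGGG} the same question is decidable in polynomial time. The opponent may move all copies alike, so the controller must win with a single copy. If she does, then she wins within $m$ steps, where $m$ is the number of states, and by following the largest group at every split she saves at least $n/m^m$ copies.} Moreover, it is $\Pi^0_2$-complete whether unboundedly many can be saved, and for every rational $0<\alpha<1$ it is undecidable whether $n^\alpha$ can be saved for all large $n$.
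\end{abstract}

\section{Definitions}

\paragraph{Populations.}
A Markov decision process (MDP) $\M=(Q,\Sigma,\delta)$ has finitely many states $Q$ and actions $\Sigma$, and a distribution $\delta(q,a)$ over $Q$ for every state $q$ and action $a$. As in \cite{MST}, a state $q$ \emph{ignores} $a$ if $\delta(q,a)(q)=1$. Our MDPs have three distinguished states: an initial state $\Start$, a target $\Heaven$ and a sink $\Hell$. The last two ignore all actions.

A \emph{configuration} is a vector $\q\in Q^n$, whose entries are the positions of $n$ \emph{components}. A state is \emph{marked} if some component is on it. In one \emph{step} the controller picks an action $a$, and every component moves from its state $q$ according to $\delta(q,a)$, independently of the others. A \emph{strategy} picks actions based on the configurations seen so far. A \emph{play} is a finite or infinite sequence of consecutive steps, each of positive probability.

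We use two standard facts on finite MDPs \cite[Ch.~10]{BK}. The maximal probability of reaching a set is attained by a memoryless deterministic strategy, and one can decide in polynomial time whether it equals one.

\paragraph{Saving Components.}
A strategy \emph{saves $k$} from $\q$ if, with probability one, at least $k$ components are eventually on $\Heaven$. The \emph{value} $\val(\q)$ is the largest $k$ that some strategy saves from $\q$. It does not depend on the order of the components. If a strategy saves $k$, then every configuration on its plays has value at least $k$. We study the function
\[
 s_\M(n)=\val(\Start^n),
\]
which is computable from $\M$ and $n$. The problem \textsc{PopulationControl} asks if $s_\M(n)=n$ for all $n$.\footnote{The definition in \cite{MST} does not require the final state to be absorbing. To pass to ours, add an action that takes the final state to $\Heaven$ and all other original states to $\Hell$.}

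\begin{proposition}[\cite{MST} and Thm.~8 in \cite{GMT}]\label{prop:all}
\textsc{PopulationControl} is \EXPTIME-complete.
\end{proposition}

Write $\p\q$ for the concatenation of two configurations.

\begin{lemma}\label{lem:sub}
$\val(\p)\le\val(\p\q)\le\val(\p)+\val(\q)$. In particular, $s_\M$ is non-decreasing and subadditive.
\end{lemma}
\begin{proof}
For the first inequality, disregard the additional components. For the second, let $k=\val(\p)$ and $l=\val(\q)$. Let $f(\p')$ be the least probability, over all strategies from $\p'$, that $\Heaven$ never holds more than $k$ components. Define $g(\q')$ likewise with $l$. These minima are attained, so $f(\p)>0$ and $g(\q)>0$.

No action decreases $f$ or $g$ in expectation. Given the past and the current action, the two parts of the population move independently. Hence, under any strategy from $\p\q$, the configuration $\p_t\q_t$ at time $t$ satisfies
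\[
 \mathbb{E}[f(\p_t)g(\q_t)]\ge f(\p)g(\q).
\]
The product $f(\p_t)g(\q_t)$ is at most one, and it is zero if $\Heaven$ holds more than $k+l$ components. So with probability at least $f(\p)g(\q)$ the latter never happens.
\end{proof}

This settles the two extreme quotas.

\begin{corollary}
It is decidable in polynomial time if $s_\M(n)\ge1$ for some $n$. It is \EXPTIME-complete to decide if $s_\M(n)=n-o(n)$.
\end{corollary}
\begin{proof}
Since $s_\M(n)\le n\, s_\M(1)$, the first condition holds iff $s_\M(1)=1$. If $s_\M(m)<m$ for some $m$, then $s_\M(n)\le n-\lfloor n/m\rfloor$ for all $n$. So the second condition holds iff $s_\M(n)=n$ for all $n$, and Proposition~\ref{prop:all} applies.
\end{proof}

\paragraph{Counter Machines.}
A \emph{counter machine} $\C$ has counters $X_1,\dots,X_d$ and finitely many instructions, among them an initial one $i_0$. Each has one of the forms
\begin{itemize}
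\item ``increment $X$ and go to $i_1$'',
\item ``if $X=0$ go to $i_1$, otherwise decrement $X$ and go to $i_2$'',
\item ``halt''.
\end{itemize}
On input $j$ the machine starts with $X_1=j$ and all other counters zero. Let $t_\C(j)\in\mathbb{N}\cup\{\infty\}$ be the number of instructions it executes, including the halting one.

\begin{proposition}[\cite{Minsky,Rogers}]\label{prop:cm}
Given $\C$, it is $\Sigma^0_1$-complete to decide if $t_\C(0)<\infty$, and $\Pi^0_2$-complete to decide if $t_\C(j)<\infty$ for all $j$.
\end{proposition}

\section{The Reduction}

By Lemma~\ref{lem:sub}, a crowd does not help to save the first component. It can help with the second, because the controller may then have to keep two groups alive at once, and the random moves of one group can dictate what she does to the other. The winning configurations now form an upward-closed set, whereas the algorithms of \cite{CFO,GMT} rely on downward closure.

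Our MDP is played in rounds. In each round the controller divides the available components into a \emph{control} group, which walks through a program, and a \emph{work} group, which fills its counters. A successful round adds a component to a \emph{bank}, whose content is sent to $\Heaven$ at the end. To secure this gain and keep the control group alive, she must be able to repeat a halting computation arbitrarily often, with the size of the bank as input.

Three ingredients come from earlier work. Mayr~\cite{Mayr} showed that it is undecidable if a lossy counter machine has an infinite run from some initial counter value. We use his idea of repeating a computation on a fixed supply, so that errors which consume the supply must eventually cease. Selecting components by waiting for a favourable outcome is taken from~\cite{MST}. Splitting a group to test that it has at most one member appears in \cite[Examples~2 and~3]{CFO}.

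What these gadgets cannot enforce is that a component is \emph{present}: the controller could decrement an empty counter. We prevent this by letting the control group issue random challenges. That creates a difficulty like the one in the first footnote of \cite{MST}, since a controller who can restart for free may simply wait for a lucky outcome. Every new round will therefore put half of the control group at risk.

\paragraph{The Program.}
Fix a counter machine $\C$. We first rewrite it as a program that only moves units between \emph{registers}. The \emph{work registers} are $X_1,\dots,X_d$, a reservoir $R$ and a clock $T$. The \emph{bank registers} are $B$ and $B'$. There are three kinds of \emph{lines}.
\begin{itemize}
\item $\mathrm{move}(x,y,v)$ moves one unit from $x$ to $y$ and continues at line $v$.
\item $\mathrm{branch}(x,v,v')$ continues at $v$ if $x$ is empty, and at $v'$ otherwise.
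\item $\mathrm{reset}$ empties $T,X_1,\dots,X_d$ into $R$, empties $B'$ into $B$, and continues at $\ell_0$.
\end{itemize}
The program begins with a loop that copies the size of the bank to $X_1$:
\[
 \ell_0:\mathrm{branch}(B,i_0,\ell_1),\qquad
 \ell_1:\mathrm{move}(B,B',\ell_2),\qquad
 \ell_2:\mathrm{move}(R,X_1,\ell_0).
\]
For every instruction $i$ of $\C$ it has a line $i:\mathrm{move}(R,T,i')$, which advances the clock, and
\[
\begin{array}{ll}
 i':\mathrm{move}(R,X,i_1) & \text{if $i$ increments $X$,}\\[2pt]
 i':\mathrm{branch}(X,i_1,i''),\quad i'':\mathrm{move}(X,R,i_2)\quad & \text{if $i$ tests $X$,}\\[2pt]
 i':\mathrm{reset} & \text{if $i$ halts.}
\end{array}
\]
We call $\ell_1$ the \emph{bank move} and all other move lines \emph{work moves}. Put
\[
 N_j=j+2\,t_\C(j).
\]
Suppose that $N_j$ is finite and that the program starts at $\ell_0$ with $j$ units in $B$, $N_j$ units in $R$, and none elsewhere. Then it never tries to move a unit out of an empty register, and it repeats the computation of $\C$ on input $j$ forever.

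\paragraph{States.}
Apart from $\Heaven$ and $\Hell$, the MDP $\M_\C$ has four classes of states.
\begin{itemize}
\item \emph{Control states}: $\Start$, $\Ready$, $F$, $H_0$, $H_1$, all lines of the program, a state $u^+$ for every move $u$, and a state $u^?$ for every work move $u$.
\item \emph{Work states}: the work registers, and \emph{gates} $g_u,g_u^0,g_u^1$ for every work move $u$.
\item \emph{Bank states}: the bank registers, and gates $g_u,g_u^0,g_u^1$ for the bank move $u$.
\item \emph{Sieve states}: $P$ and $E$.
\end{itemize}
We write $x\to y$ if an action surely takes $x$ to $y$, and $x\to y\mid z$ if it takes $x$ to each of $y$ and $z$ with probability $\frac12$. \emph{Where no transition is listed, registers and $\Heaven$ stay in place and every other state moves to $\Hell$.}

\paragraph{Waiting.}
A round begins with the choice of the work group.
\[
\begin{array}{ll}
 \A{wait}: & \Start,\Ready\to\Start\mid\Ready\\[2pt]
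 \A{go}: & \Start\to\ell_0,\qquad \Ready\to R
\end{array}
\]

\paragraph{Branches and Resets.}
A line $u:\mathrm{branch}(x,v,v')$ has the first two actions below, and a line $u:\mathrm{reset}$ has the third.
\[
\begin{array}{ll}
 \A{zero}_u: & u\to v,\qquad x\to\Hell\\[2pt]
 \A{skip}_u: & u\to v'\\[2pt]
 \A{reset}_u: & u\to\ell_0,\qquad T,X_1,\dots,X_d\to R,\qquad B'\to B
\end{array}
\]

\paragraph{Moves.}
A line $u:\mathrm{move}(x,y,v)$ has the following actions, where $e\in\{0,1\}$. See Figure~\ref{fig:move}.
\[
\begin{array}{ll}
 \A{wait}_u: & u\to u,\qquad x,g_u\to x\mid g_u\\[2pt]
 \A{toss}_u: & u\to u^+\mid u^?,\qquad g_u\to g_u^0\mid g_u^1\\[2pt]
 \A{keep}_u^e: & u^+\to v,\qquad g_u^e\to y
\end{array}
\]
For the bank move, $\A{toss}_u$ takes $u$ surely to $u^+$. By waiting, the controller can put any number of the components on $x$ into the gate. If she puts in more than one, she risks a loss.

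\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  st/.style={draw,rounded corners,minimum size=7mm}]
\node[st] (u) at (0,0) {$u$};
\node[st] (up) at (2,0.9) {$u^+$};
\node[st] (uq) at (2,-0.9) {$u^?$};
\node[st] (v) at (4.5,0.9) {$v$};
\node[st] (F) at (4.5,-0.9) {$F$};
\path[->] (u) edge[loop above] node {$\A{wait}$} (u)
 (u) edge node[above,sloped] {$\A{toss}$} (up)
 (u) edge node[below,sloped] {$\A{toss}$} (uq)
 (up) edge node[above] {$\A{keep}^e$} (v)
 (up) edge node[below,sloped] {$\A{quit}$} (F)
 (uq) edge node[below] {$\A{check}$} (F);
\node[st] (x) at (6.6,0) {$x$};
\node[st] (g) at (8.6,0) {$g$};
\node[st] (g0) at (10.6,0.9) {$g^0$};
\node[st] (g1) at (10.6,-0.9) {$g^1$};
\node[st] (y) at (12.8,0) {$y$};
\path[<->] (x) edge node[below] {$\A{wait}$} (g);
\path[->] (x) edge[loop above] node {$\A{wait}$} (x)
 (g) edge[loop above] node {$\A{wait}$} (g)
 (g) edge node[above,sloped] {$\A{toss}$} (g0)
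 (g) edge node[below,sloped] {$\A{toss}$} (g1)
 (g0) edge node[above,sloped] {$\A{keep}^0$} (y)
 (g1) edge node[below,sloped] {$\A{keep}^1$} (y);
\end{tikzpicture}
\caption{A work move $u:\mathrm{move}(x,y,v)$, as it acts on the control group (left) and on the work group (right). Subscripts $u$ and edges into $P$ and $\Hell$ are omitted.}
\label{fig:move}
\end{figure}

\paragraph{Challenges.}
A work move $u$ has two more actions. Both stop the program and collect on $P$ the candidates for the bank.
\[
\begin{array}{ll}
 \A{check}_u: & u^?\to F,\qquad u^+,g_u^0,g_u^1\to P\\[2pt]
 \A{quit}_u: & u^+\to F,\qquad u^?\to P
\end{array}
\]
If the control group splits, the controller can retain the larger part and use the smaller part as candidates. If it moves to $u^?$ as a whole and is to be retained, a candidate must come from the gate. So an empty gate risks a round without gain.

\paragraph{The Sieve.}
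However many candidates there are, the sieve guarantees the admission of only one.
\[
\begin{array}{ll}
 \A{sift}: & F\to F,\qquad P\to P\mid E,\qquad E\to\Hell\\[2pt]
 \A{pass}: & F\to H_0\mid H_1,\qquad E,B'\to B,\qquad P,R,T,X_1,\dots,X_d\to\Hell
\end{array}
\]
After $\A{pass}$, no work state and no sieve state is marked.

\paragraph{Restart/End.}
The remaining actions, for $e\in\{0,1\}$, open the next round or empty the bank.
\[
 \A{restart}^e:\ H_e\to\Start
 \qquad\qquad
 \A{end}:\ B\to\Heaven
\]

In the next two lemmas we abbreviate $s=s_{\M_\C}$.

\begin{lemma}\label{lem:lower}
Let $k\ge0$ and suppose that $\C$ halts on all inputs $j<k$. Then $s(n)\ge k+1$ for all $n\ge 4^k+\sum_{j<k}4^jN_j$.
\end{lemma}
\begin{proof}
Let $m_k=1$ and $m_j=N_j+4m_{j+1}$ for $j<k$, so that $m_0$ is the bound in the statement. Let $\q_j$ consist of $m_j$ components on $\Start$ and $j$ components on $B$. We show $\val(\q_j)\ge k+1$ by downward induction on $j$. By Lemma~\ref{lem:sub} this suffices.

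For $j=k$ there is a single component outside the bank. Let $u=\ell_2$. Play $\A{wait}$ until that component is on $\Ready$, then $\A{go}$, then $\A{wait}_u$ until it is on $g_u$. Play $\A{toss}_u$ and $\A{check}_u$, then $\A{sift}$ until it is on $E$, and then $\A{pass}$. The register $B$ ignores all these actions, so it now holds $k+1$ components. Play $\A{end}$.

For $j<k$ the controller plays one round.
\begin{enumerate}
\item Play $\A{wait}$ until exactly $N_j$ components are on $\Ready$, then play $\A{go}$. This puts $4m_{j+1}$ components on $\ell_0$.
\item Execute the program. At a branch or reset, play the action that the program prescribes. At a move $u$, play $\A{wait}_u$ until exactly one component is on $g_u$, and then $\A{toss}_u$. Unless this marks $u^?$, play $\A{keep}_u^e$ for the marked gate $g_u^e$ and continue. No component is lost in this phase.
\item The program performs infinitely many work moves, and each work move $u$ marks $u^?$ with probability at least $\frac12$. So almost surely some $u^?$ becomes marked. If it holds at least half of the control group, play $\A{check}_u$, and otherwise play $\A{quit}_u$. In both cases $P$ is marked and at least $2m_{j+1}$ components are on $F$. The $j$ components of the bank are on $B$ and $B'$.
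\item Play $\A{sift}$ until $E$ is marked, then $\A{pass}$, and then $\A{restart}^e$ for the fuller state $H_e$.
\end{enumerate}
Each phase ends almost surely. Afterwards at least $m_{j+1}$ components are on $\Start$ and at least $j+1$ are on $B$. By Lemma~\ref{lem:sub}, this configuration has value at least $\val(\q_{j+1})\ge k+1$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $n,J\ge0$ and suppose that $t_\C(j)>n$ for all $j\ge J$. Then $s(n)\le J+1$.
\end{lemma}
\begin{proof}
Let $b(\q)$ be the number of components on bank states or on $\Heaven$. It can only increase when $\A{pass}$ moves components from $E$ to $B$. Call a step from $\q$ \emph{hostile} if it meets the following conditions.
\begin{enumerate}
\item[(H1)] On $\A{sift}$, if $P$ is marked then exactly one component moves from $P$ to $E$.
\item[(H2)] On $\A{toss}_u$, the components on $g_u$ split as evenly as possible between $g_u^0$ and $g_u^1$. On $\A{pass}$, those on $F$ split as evenly as possible between $H_0$ and $H_1$.
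\item[(H3)] On $\A{toss}_u$ for a work move $u$, all components on $u$ move to $u^?$ if $g_u$ is unmarked or $b(\q)<J$. Otherwise they all move to $u^+$.
\end{enumerate}
Every action has a hostile outcome from every configuration. For the \emph{waiting actions} $\A{wait}$ and $\A{wait}_u$, all outcomes are hostile.

Along a play from $\Start^n$ with only hostile steps, $E$ holds at most one component. Moreover, the components on control states stay \emph{together}: they share one state, or all lie in $\{\Start,\Ready\}$, or all lie in $\{H_0,H_1\}$.

\medskip\noindent
\emph{Claim 1. If $\q\in Q^n$ marks no control state and has at most one component on $E$, then $\val(\q)\le b(\q)+1$.}

Fix a strategy from $\q$ and consider the event that all steps satisfy (H1). A component that enters $E$ never returns to $P$, so on this event $\A{sift}$ is played at most $n$ times with $P$ marked. Each time, (H1) holds with conditional probability at least $2^{-n}$. The event thus has probability at least $2^{-n^2}$.

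On this event, the first $\A{pass}$, if there is one, increases $b$ by at most one. It leaves no work or sieve state marked. No control state is marked either, since these are only entered from control states. So $b$ never increases again, which proves the claim.

\medskip
Suppose now that a memoryless deterministic strategy $\sigma$ saves $J+2$ from $\Start^n$. Then $\sigma$ also saves $J+2$ from every configuration on its plays.

\medskip\noindent
\emph{Claim 2. Every configuration $\q$ on a hostile play of $\sigma$ marks a control state and has $b(\q)\le J$. If it marks a sieve state, then $b(\q)<J$.}

This is true initially. Assume it for $\q$ and consider a hostile step to $\q'$. If $b$ increases, then it does so by one and $E$ was marked in $\q$. Hence $b(\q')\le J$. As $\val(\q')\ge J+2$, Claim~1 shows that $\q'$ marks a control state. Only three kinds of action can leave a sieve state marked, and none of them increases $b$.
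\begin{itemize}
\item The action is $\A{sift}$. If $\q'$ marks a sieve state then so does $\q$, and $b(\q')\le b(\q)<J$.
\item The action is $\A{quit}_u$. The control group was together and has survived, so all of it was on $u^+$. Then $u^?$ was unmarked, and $\q'$ marks no sieve state.
\item The action is $\A{check}_u$. For the same reason the whole control group was on $u^?$, where it was sent by a $\A{toss}_u$ in the preceding step. If $\q'$ marks a sieve state, then $g_u$ was marked before that toss. By (H3) we had $b<J$ at that point, and so $b(\q')<J$.
\end{itemize}
This proves the claim. Since $\A{end}$ takes all control states to $\Hell$, it never occurs on a hostile play of $\sigma$, and $\Heaven$ stays unmarked.

\medskip
We next choose a particular infinite hostile play of $\sigma$. From any configuration on a hostile play, $\sigma$ must still reach $\Heaven$. So some finite, possibly empty, sequence of waiting steps of $\sigma$ leads to a configuration in which $\sigma$ picks a non-waiting action. Follow this sequence, take a hostile outcome of that action, and repeat.

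The resulting play contains infinitely many non-waiting actions. It does not end in an infinite sequence of $\A{sift}$ actions either. Otherwise (H1) would empty the sieve, after which $\A{sift}$ surely leaves the configuration unchanged, and the memoryless strategy $\sigma$ would save nothing from there.

There are only $n$ components, so from some point on none of them enters $\Hell$. We restrict attention to this suffix of the play.

\medskip\noindent
\emph{Claim 3. On the suffix, neither $F$ nor any state $u^?$ is marked.}

If $F$ is marked, then by Claim~2 the play continues with finitely many $\A{sift}$ actions, then $\A{pass}$, and then some $\A{restart}^e$. The restart loses nothing, so by (H2) only one component was on $F$. After $\A{pass}$, at most $b+1\le J+1$ components are therefore outside $\Hell$. This contradicts that the value is at least $J+2$. If $u^?$ is marked, then by Claim~2 the next action is $\A{check}_u$, which marks $F$. This proves the claim.

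\medskip
The play does not wait forever. So, after finitely many further steps, the control group stays on the lines and the states $u^+$, and passes through infinitely many lines. At a move $u$, the gates are unmarked on arrival, and the actions form a word $\A{wait}_u^*\,\A{toss}_u\,\A{keep}_u^e$. From then on the following hold.
\begin{enumerate}
\item[(a)] The action $\A{zero}_u$ is only played when the tested register is unmarked, as nothing is lost.
\item[(b)] Every move transfers at most one component, by (H2) and because nothing is lost.
\item[(c)] Every work move transfers at least one component and happens while $b\ge J$, by (H3) and Claim~3.
\end{enumerate}
Also, $b$ is constant, since there are no losses and no $\A{pass}$ actions. Every cycle of the program contains a work move, so $b\ge J$.

If there were only finitely many resets, the control group would eventually remain in the loop $\ell_0,\ell_1,\ell_2$ or remain outside it. By (c), the number of components on $X_1$ or on $T$, respectively, would grow without bound. So there are infinitely many resets, and we consider two consecutive ones.

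After the first, $T$ and all counters are unmarked and $B$ holds $b\ge J$ components. Each turn of the loop removes at most one component from $B$ and adds exactly one to $X_1$. By (a), the loop ends only when $B$ is unmarked, and so line $i_0$ is reached with $j\ge J$ components on $X_1$.

From there the play follows the computation of $\C$ on input $j$. Increments and decrements are exact by (b) and (c), and a choice of $\A{zero}_u$ is correct by (a). A choice of $\A{skip}_u$ is correct because the next move takes a component from the tested counter. At the second reset this computation has halted, and $T$ holds $t_\C(j)$ components. Hence $t_\C(j)\le n$, contrary to the assumption.
\end{proof}

The number of actions is immaterial. Encode the actions of an MDP by binary words of one common length, repeating actions if necessary so that every word is used. Let every state other than $\Heaven$ record the bits read so far, and perform the encoded action once the word is complete. This gives an MDP with two actions and the same function $s_\M$.

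\begin{theorem}\label{thm:two}
For every fixed $k\ge2$, it is $\Sigma^0_1$-complete to decide if $s_\M(n)\ge k$ for some $n$. Hardness holds for MDPs with two actions and probabilities in $\{0,\frac12,1\}$, under the promise that either $s_\M(n)=1$ for all $n\ge1$, or $s_\M(n)=\Omega(\log n)$.
\end{theorem}
\begin{proof}
Membership holds because $s_\M(n)$ is computable. Given a counter machine $\D$, let $\C$ count $X_1$ down to zero and then run $\D$, so that $t_\C(j)=j+1+t_\D(0)$. Let $\M=\M_\C$.

If $t_\D(0)=\infty$, then Lemma~\ref{lem:upper} with $J=0$ gives $s_\M(n)\le1$, and the first case of Lemma~\ref{lem:lower} gives $s_\M(n)\ge1$ for $n\ge1$. Otherwise, by Lemma~\ref{lem:lower}, $O(m4^m)$ components suffice to save $m+1$, for every $m\ge1$. Now apply Proposition~\ref{prop:cm}.
\end{proof}

In particular, the least population from which two components can be saved, when it exists, is not bounded by any computable function of the size of the MDP.

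\begin{theorem}\label{thm:unbounded}
It is $\Pi^0_2$-complete to decide if $s_\M$ is unbounded. Moreover, for every computable $h:\mathbb{N}\to\mathbb{N}$ there is an MDP $\M$ such that $s_\M$ is unbounded and $s_\M(h(k))\le k+1$ for all $k$.
\end{theorem}
\begin{proof}
Membership again follows from computability. Given $\D$, let $\C$ on input $j$ run $\D$ on the inputs $0,\dots,j$ in turn. If $\D$ always halts, then $s_{\M_\C}$ is unbounded by Lemma~\ref{lem:lower}. If $\D$ diverges on input $J$, then $s_{\M_\C}\le J+1$ by Lemma~\ref{lem:upper}. Hardness follows from Proposition~\ref{prop:cm}.

For the second statement, take a machine $\C$ that always halts and has $t_\C(j)>\max_{k\le j}h(k)$. Apply Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} with $J=k$ and $n=h(k)$.
\end{proof}

\section{Polynomial Quotas}

We now transfer these results to quotas $n^\alpha$ with $\alpha<1$, using two operations on MDPs. The method does not reach $\alpha=1$, and we do not settle whether it is decidable that $s_\M(n)=\Omega(n)$.

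\paragraph{Sequencing.}
The MDP $\M;\N$ is the disjoint union of $\M$ and $\N$ with a shared $\Hell$, where the states of each part ignore the actions of the other. Its initial state is that of $\M$ and its target is that of $\N$. A new action $\A{switch}$ takes the target of $\M$ to the initial state of $\N$. It takes all other states, except the target of $\N$, to $\Hell$.

\paragraph{Batching.}
The MDP $\widehat\M$ extends $\M$ by a new initial state $\Pool$, which ignores the actions of $\M$, and by two actions
\[
 \A{draw}:\ \Pool\to\Pool\mid\Start
 \qquad\qquad
 \A{cash}:\ \Start\to\Heaven.
\]
Here $\Start$ is the initial state of $\M$. Each of the two actions takes all states not listed for it, except $\Heaven$, to $\Hell$. The controller can thus save one batch entirely and give up the pool, or run $\M$ on the batch and draw the next.

\begin{lemma}\label{lem:ops}
For all $n\ge0$ and $k\ge1$ we have $s_{\M;\N}(n)=s_\N(s_\M(n))$ and
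\[
 \min\Big\{k,\ \Big\lfloor\frac n{2k}\Big\rfloor s_\M(k)\Big\}
 \ \le\ s_{\widehat\M}(n)\ \le\
 k+\Big\lfloor\frac nk\Big\rfloor s_\M(k).
\]
\end{lemma}
\begin{proof}
In $\M;\N$, the controller saves $s_\N(s_\M(n))$ by playing optimally in $\M$, switching, and playing optimally in $\N$. A strategy that saves more must almost surely play $\A{switch}$. If $m$ components are on the target of $\M$ when it first does so, the resulting configuration has value $s_\N(m)$. So $m>s_\M(n)$ almost surely, which contradicts the definition of $s_\M(n)$.

For the lower bound in $\widehat\M$, play $\A{draw}$ and let $m$ be the number of components on $\Start$. If $m\ge k$, play $\A{cash}$. Otherwise play in $\M$ until $s_\M(m)$ of them are on $\Heaven$, and repeat. Almost surely, either $\A{cash}$ saves $k$, or the pool is used up in batches of size less than $k$. In the latter case, group consecutive batches greedily into blocks of total size at least $k$ and less than $2k$. Fewer than $k$ components remain, so there are at least $\lfloor n/(2k)\rfloor$ blocks. By Lemma~\ref{lem:sub}, each block contributes at least $s_\M(k)$.

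We prove the upper bound by induction on $n$. It is trivial for $n<k$. Let $n\ge k$ and suppose that some strategy saves $K>k+\lfloor n/k\rfloor s_\M(k)$. Its first action outside $\M$ must be $\A{draw}$, and with positive probability this puts exactly $k$ components on $\Start$.

From there, since $K>k$, the strategy almost surely plays another action outside $\M$, and the first such action cannot be $\A{cash}$. So it is $\A{draw}$. Say that $m$ components are on $\Heaven$ at that moment. The action sends the rest of the batch to $\Hell$, whence $K\le m+s_{\widehat\M}(n-k)$. The induction hypothesis gives $m>s_\M(k)$. The actions between the two draws therefore save more than $s_\M(k)$ of $k$ components in $\M$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:alpha}
Let $0<\alpha<1$ be rational. From $\M$ one can compute an MDP $\M_\alpha$ with the following properties.
\begin{itemize}
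\item If $s_\M$ is bounded by $c$, then $s_{\M_\alpha}(n)\le c'n^\alpha$ for all $n$, where $c'$ depends only on $c$ and $\alpha$.
\item If $s_\M$ is unbounded, then $s_{\M_\alpha}(n)/n^\alpha\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\N$ be an MDP, $0\le\beta<1$ and $\gamma=1/(2-\beta)$. Then $\gamma<1$ and $1+\gamma(\beta-1)=\gamma$.

If $s_\N(n)\le cn^\beta$ for all $n\ge1$, then Lemma~\ref{lem:ops} with $k=\lceil n^\gamma\rceil$ gives
\[
 s_{\widehat\N}(n)\le 2n^\gamma+cnk^{\beta-1}\le(c+2)n^\gamma.
\]
Suppose instead that $s_\N(n)/n^\beta\to\infty$. Fix $C>0$ and let $k=\lceil Cn^\gamma\rceil$. Then $\lfloor n/(2k)\rfloor k^\beta=\Theta(n^\gamma)$, so $\lfloor n/(2k)\rfloor s_\N(k)\ge k$ for large $n$. By Lemma~\ref{lem:ops}, $s_{\widehat\N}(n)\ge Cn^\gamma$ for large $n$. As $C$ was arbitrary, $s_{\widehat\N}(n)/n^\gamma\to\infty$.

Since $s_\M$ is non-decreasing, $\M$ itself has both properties for the exponent $0$. Batching $m-1$ times therefore yields them for the exponent $(m-1)/m$. By Lemma~\ref{lem:ops}, sequencing preserves both properties and multiplies positive exponents. Finally, for $\alpha=p/q$ with integers $1\le p<q$ we have $\alpha=\prod_{m=p+1}^{q}\frac{m-1}{m}$.
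\end{proof}

\begin{theorem}
Fix a rational $0<\alpha<1$. It is $\Sigma^0_2$-complete to decide if $s_\M(n)=O(n^\alpha)$, and it is undecidable if $s_\M(n)\ge n^\alpha$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
The first problem is in $\Sigma^0_2$ because $s_\M(n)$ is computable. It is hard by Theorem~\ref{thm:unbounded} and Lemma~\ref{lem:alpha}.

For the second, let $\M$ satisfy the promise of Theorem~\ref{thm:two}, and let $c'$ be the constant of Lemma~\ref{lem:alpha} for $c=1$. Let $\mathcal H$ be the MDP with one action $\Start\to H_0\mid H_1$ and, for each $e\in\{0,1\}$, an action $H_e\to\Heaven$. All unlisted transitions from states other than $\Heaven$ lead to $\Hell$. Then $s_{\mathcal H}(n)=\lceil n/2\rceil$.

Fix $r$ with $2^r\ge2c'$, and let $\N$ be $\M_\alpha$ followed in sequence by $r$ copies of $\mathcal H$. Then $s_\N(n)=\lceil s_{\M_\alpha}(n)/2^r\rceil$. If $s_\M\le1$, this is at most $n^\alpha/2+1$. If $s_\M$ is unbounded, it exceeds $n^\alpha$ for all large $n$. By Theorem~\ref{thm:two}, no algorithm distinguishes the two cases.
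\end{proof}

\end{document}
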